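# Sharp Convergence Bounds for Full and Restarted Krylov Subspaces of Nonnormal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard bounds on the gap between a Krylov subspace and an $m$-dimensional invariant subspace of a non-Hermitian matrix are due to Beattie, Embree, and Rossi and to Beattie, Embree, and Sorensen. We give a bound that holds from Krylov dimension $m$ onward, never exceeds either of them, and is attained by the tangent of the largest canonical angle. When a continuum with connected complement encloses the unwanted eigenvalues and excludes the desired ones, we bound every canonical angle in closed form, beyond an explicit threshold dimension. The desired eigenvalues may be defective. If the continuum is bounded by an analytic Jordan curve, these bounds determine the worst-case gap up to a factor $1+o(1)$, including its dependence on nonnormality. If, in addition, a single desired eigenvalue is nearest to the continuum in the conformal sense, a polynomial restart to dimension $m$ achieves the same constant. An example shows that this last hypothesis cannot be dropped. The restart filters are built from the continuum and the desired eigenvalues.

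**Key words.** Krylov subspaces, Arnoldi algorithm, polynomial restarts, containment gap, Faber polynomials, Pick interpolation

**AMS subject classification.** 15A18, 15A60, 30E05, 30E10, 65F15

## 1. Introduction

Arnoldi-type methods approximate a few eigenvalues of a large matrix $A\in\mathbb C^{n\times n}$ from the subspace
$$\mathcal K_\ell(A,v)=\operatorname{span}\{v,Av,\dots,A^{\ell-1}v\}.$$
Their accuracy is limited by the containment gap $\delta(\mathcal U_g,\mathcal K_\ell(A,v))$, the sine of the largest canonical angle between this subspace and the desired ("good") invariant subspace $\mathcal U_g$.

Saad [18] bounded this angle for one eigenvector, Jia [12] treated defective eigenvalues, and Knizhnerman [13] gave error bounds for a set of extreme eigenpairs. For a reachable invariant subspace of arbitrary dimension $m$, the main theorem of Beattie, Embree, and Sorensen [2, Thm. 3.3] states that, for $\ell\ge 2m$,
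$$\delta(\mathcal U_g,\mathcal K_\ell(A,v))\le C_1\,\kappa(\Omega)\min_{p\in\mathcal P_{\ell-2m}}\|1-\alpha p\|_\Omega,\qquad C_1=\max_{\psi\in\mathcal P_{m-1}}\frac{\|\psi(A)P_bv\|}{\|\psi(A)P_gv\|}.\tag{1.1}$$
Here $P_g$ and $P_b$ are the spectral projectors for the good and the remaining ("bad") eigenvalues, and $\alpha$ is the minimal polynomial of $A$ on $\mathcal U_g$. The compact set $\Omega$ contains the bad eigenvalues but no good ones, and $\kappa(\Omega)$ is its spectral-set constant. The earlier bound of Beattie, Embree, and Rossi [1] holds for $\ell\ge m$, but needs a second set $\Omega_g$ around the good eigenvalues:
$$\delta(\mathcal U_g,\mathcal K_\ell(A,v))\le C_0C_1\,\kappa(\Omega)\kappa(\Omega_g)\min_{q\in\mathcal P_{\ell-m}}\frac{\|q\|_\Omega}{\min_{\Omega_g}|q|},\qquad C_0\in\{1,\sqrt2\}.\tag{1.2}$$
Neither bound dominates the other.

Later work has sharpened individual factors. The proof of Crouzeix's conjecture (see [15] and the independent work cited there) gives $\kappa(\Omega)\le2$ for the numerical range. For symmetric matrices and random starting vectors, [14, 16] estimate the factor corresponding to $C_1$. The product form itself, however, can lose a factor exponential in $m$, even for normal matrices.

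We first give a bound that improves on both (1.1) and (1.2) and is attained (Theorem 3.1). We then obtain closed forms for all $m$ canonical angles when $\Omega$ is a continuum with connected complement (Theorem 3.5), together with lower bounds (Theorem 3.6).

The outcome is simplest when $\partial\Omega$ is an analytic Jordan curve and one good eigenvalue, of multiplicity $a$, is nearest to $\Omega$ in the conformal sense. Fix the good part of the problem, and let the bad part range over all matrices, of any order, with $\kappa(\Omega)\le\kappa$ and with $\|P_bv\|=\tau$. Then
$$\sup\,\delta(\mathcal U_g,\mathcal K_\ell(A,v))=(1+o(1))\,\kappa\,\tau\binom{\ell-1}{a-1}\frac{\rho^{\ell-a}(1-\rho^2)^{a-1}}{\Delta\,|y^*P_gv|}.\tag{1.3}$$
Here $\rho$ is the convergence rate of [2], $y$ is the corresponding unit left eigenvector of $A|_{\mathcal U_g}$, and $\Delta$ is a product of pseudohyperbolic distances between good eigenvalues. In this setting a polynomial restart to dimension $m$ also achieves (1.3) (Theorem 3.9). By comparison, the restart analysis in [2] uses dimension $2m$ and gives $O(r^\ell)$ for each $r>\rho$. Our upper bounds also hold with orthogonal projectors in place of $P_g$ and $P_b$, and then $\|P_g\|$ does not enter them.

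Several ingredients are borrowed. We use the interpolation theorems of Sarason [19] and Nehari [17], and the Faber estimates of Beckermann [3] and Beckermann and Reichel [4]. Faber polynomials were used as restart filters in [11]. For $m=1$ our extremal problem is that of residual polynomials and optimal prediction measures [5, 7]. Blaschke factors are also familiar from extremal polynomials for measures with exterior mass points [20].

Throughout, $\|\cdot\|$ is the two-norm, $\|\cdot\|_F$ the Frobenius norm, $\|f\|_\Omega=\max_\Omega|f|$, and $\mathcal P_k$ the polynomials of degree at most $k$. Singular values are numbered in decreasing order.

## 2. Splitting a Krylov Space into Good and Bad Parts

As in [2], the maximal Krylov space $\mathcal K=\mathcal K(A,v)$ is the direct sum of the invariant subspaces $\mathcal U_g=\mathcal K(A,P_gv)$ and $\mathcal U_b=\mathcal K(A,P_bv)$. We assume that both are nonzero and put $m=\dim\mathcal U_g$. We allow two choices of projectors on $\mathcal K$:

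- the *spectral splitting*, $Q_g=P_g$ and $Q_b=P_b$;
- the *orthogonal splitting*, in which $Q_g$ and $Q_b$ project orthogonally onto $\mathcal K\ominus\mathcal U_b$ and $\mathcal K\ominus\mathcal U_g$, respectively.

They coincide when $\mathcal U_g\perp\mathcal U_b$. Unless one is specified, our results hold for both. Define
$$L=Q_gA|_{\operatorname{Ran}Q_g},\qquad B=Q_bA|_{\operatorname{Ran}Q_b},\qquad u=Q_gv,\qquad b=Q_bv,$$
and identify $\operatorname{Ran}Q_g$ isometrically with $\mathbb C^m$. The kernels of $Q_g$ and $Q_b$ are invariant, so every polynomial $\phi$ satisfies
$$Q_g\phi(A)v=\phi(L)u,\qquad Q_b\phi(A)v=\phi(B)b.$$
The vector $u$ is cyclic for $L$, and the minimal polynomial of $L$ is $\alpha(z)=\prod_{j=1}^m(z-\lambda_j)$.

Let $\Omega$ be a compact set containing the eigenvalues of $B$ and none of the $\lambda_j$. Let $\kappa(\Omega)$ be the least constant such that $\|f(B)\|\le\kappa(\Omega)\|f\|_\Omega$ for all $f$ analytic near $\Omega$. For the spectral splitting this is the constant in (1.1).

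The canonical angles $\theta_1\ge\dots\ge\theta_m$ between $\mathcal U_g$ and a subspace $\mathcal V$ of dimension at least $m$ are given by
$$\theta_j=\min_{\mathcal W\subseteq\mathcal V,\ \dim\mathcal W=m-j+1}\ \max_{0\ne w\in\mathcal W}\angle(w,\mathcal U_g),\tag{2.1}$$
and $\delta(\mathcal U_g,\mathcal V)=\sin\theta_1$. The next lemma extends [2, Lem. 3.2] to all angles and to both splittings.

**Lemma 2.1.** *Let $\mathcal S$ be a finite-dimensional space of polynomials that $\phi\mapsto\phi(L)u$ maps onto $\mathbb C^m$. Put $\mathcal V=\{\phi(A)v:\phi\in\mathcal S\}$ and*
$$\varepsilon(x)=\min\{\|\phi(B)b\|:\phi\in\mathcal S,\ \phi(L)u=x\}.$$
*Then $\varepsilon(x)=\|Ex\|$ for a linear map $E$, and $\sin\theta_j\le\sigma_j(E)$ for every $j$. If $\mathcal U_g\perp\mathcal U_b$, then $\tan\theta_j=\sigma_j(E)$.*

*Proof.* The minimum is a least squares problem with linear constraints, so a minimizer $\phi_x$ can be chosen linearly in $x$. Put $Ex=\phi_x(B)b$.

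Every $w\in\mathcal K$ with $Q_gw\ne0$ satisfies
$$\sin\angle(w,\mathcal U_g)\le\|Q_bw\|/\|Q_gw\|.$$
For the orthogonal splitting, the left side equals $\|Q_bw\|/\|w\|$. For the spectral splitting, it is at most $\sin\angle(P_gw,w)\le\|P_gw-w\|/\|P_gw\|$. Since $x\mapsto\phi_x(A)v$ is injective, (2.1) and the Courant–Fischer theorem give $\sin\theta_j\le\sigma_j(E)$.

If $\mathcal U_g\perp\mathcal U_b$, the ratio above equals $\tan\angle(w,\mathcal U_g)$, so $\tan\theta_j\le\sigma_j(E)$. Conversely, consider a subspace $\mathcal W$ in (2.1). Either it contains a nonzero vector orthogonal to $\mathcal U_g$, or $Q_g$ is injective on it. In the second case, $\|Q_bw\|\ge\varepsilon(Q_gw)$ shows that its largest tangent is at least $\sigma_j(E)$. ∎

### 2.1. Model problems

For lower bounds we fix $(L,u)$ and take $A=L\oplus B$, $v=u\oplus b$, with $b$ cyclic for $B$. We call this a *model problem*. The order of $B$ may depend on $\ell$.

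**Lemma 2.2.** *Let $\mu$ be a probability measure on $\Omega$, and let $\tau>0$, $\kappa\ge1$, and $\ell\ge1$. There is a model problem with $\|b\|=\tau$ and $\kappa(\Omega)\le\kappa$ such that*
$$\|\phi(B)b\|^2=\tau^2\big(|c|^2+\kappa^2\|\phi-c\|_{L^2(\mu)}^2\big),\qquad c=\int\phi\,d\mu,$$
*for all $\phi\in\mathcal P_{\ell-1}$. If $\kappa=1$, then $B$ is normal.*

*Proof.* By Carathéodory's theorem, a measure with finitely many distinct atoms $z_i\in\Omega$ and masses $\mu_i>0$ has the same moments $\int z^j\bar z^k\,d\mu$, $0\le j,k<\ell$. Put
$$D=\operatorname{diag}(z_i),\qquad b=\tau(\sqrt{\mu_i})_i,\qquad R=\kappa I-(\kappa-1)bb^*/\tau^2,\qquad B=RDR^{-1}.$$
Then $Rb=b$ and $\|R\|\|R^{-1}\|\le\kappa$. The vector $\phi(D)b$ is the orthogonal sum of $cb$ and $(\phi-c)(D)b$. The matrix $R$ fixes the first summand and multiplies the second by $\kappa$. ∎

## 3. Convergence of Full and Restarted Krylov Subspaces

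Two questions guide this section. Given the good part $(L,u)$, the set $\Omega$, and the numbers $\|b\|$ and $\kappa(\Omega)$, how large can the angles between $\mathcal U_g$ and $\mathcal K_\ell(A,v)$ be? How much is lost if $\mathcal K_\ell(A,v)$ is replaced by $\mathcal K_m(A,\Phi(A)v)$, for a filter $\Phi$ of degree at most $\ell-m$?

### 3.1. A bound for every dimension

Both (1.1) and (1.2) come from polynomials $q\psi$ in which one factor $q$ serves all vectors of $\mathcal U_g$. We let both factors depend on the vector, and define
$$\mathcal E_\ell=\sup_{\|x\|=1}\ \inf\big\{\|q\|_\Omega\,\|\psi(B)b\|:\ \psi\in\mathcal P_{m-1},\ q\psi\in\mathcal P_{\ell-1},\ (q\psi)(L)u=x\big\},$$
where $q$ ranges over polynomials.

**Theorem 3.1.** *For every $\ell\ge m$,*
$$\delta(\mathcal U_g,\mathcal K_\ell(A,v))\le\kappa(\Omega)\,\mathcal E_\ell.\tag{3.1}$$
*For the spectral splitting, the right side never exceeds that of* (1.1) *or* (1.2). *For every $L$, $u$, $\Omega$, $\ell\ge m$, and $\tau>0$, there is a model problem with $B$ normal, $\|b\|=\tau$, and $\tan\theta_1=\mathcal E_\ell$.*

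*Proof.* Since $\|(q\psi)(B)b\|\le\kappa(\Omega)\|q\|_\Omega\|\psi(B)b\|$, Lemma 2.1 gives (3.1). In a model problem it gives the same bound for $\tan\theta_1$.

Let $q\in\mathcal P_{\ell-m}$ with $q(L)$ invertible. Choosing $\psi$ with $\psi(L)u=q(L)^{-1}x$ shows that
$$\mathcal E_\ell\le C_1\|q\|_\Omega\|q(L)^{-1}\|.$$
For $q=1-\alpha p$ we have $q(L)=I$, which gives (1.1). The estimate $\|q(L)^{-1}\|\le\kappa(\Omega_g)/\min_{\Omega_g}|q|$ gives (1.2), with $C_0=1$.

For the last claim, let
$$N(x)=\min\{\|\phi\|_\Omega:\phi\in\mathcal P_{\ell-1},\ \phi(L)u=x\},$$
and let $x_0$ maximize this seminorm on the unit sphere. The Hahn–Banach theorem in $C(\Omega)$ provides a complex measure $\nu$ of total variation one such that $\int\phi\,d\nu=N(x_0)$ whenever $\phi\in\mathcal P_{\ell-1}$ and $\phi(L)u=x_0$. (If $N(x_0)=0$, take any probability measure.) Apply Lemma 2.2 with $\mu=|\nu|$ and $\kappa=1$. By Cauchy–Schwarz, $\varepsilon(x_0)\ge\tau N(x_0)$. Taking $\psi=1$ in the definition of $\mathcal E_\ell$ now gives
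$$\tau N(x_0)\le\tan\theta_1\le\mathcal E_\ell\le\tau N(x_0).\qquad∎$$

### 3.2. An interpolation problem in the disk

From now on, $\Omega$ is a continuum with more than one point and with connected complement. Let $G$ map its exterior conformally onto $\{|w|>1\}$, with $G(\infty)=\infty$ and $G'(\infty)>0$. We use the variable $\zeta=1/G(z)$ in the unit disk, and put
$$T=G(L)^{-1},\qquad \zeta_j=\frac1{G(\lambda_j)},\qquad \rho_j=|\zeta_j|,\qquad \Theta(\zeta)=\prod_{j=1}^m\frac{\zeta-\zeta_j}{1-\bar\zeta_j\zeta}.$$
Number the eigenvalues so that $\rho:=\rho_1\ge\dots\ge\rho_m>0$.

Because $G$ is conformal, $u$ is cyclic for $T$. For $h\in H^\infty$, the conditions $h(T)u=0$, $h(T)=0$, and $h\in\Theta H^\infty$ are therefore equivalent.

Let $X$ and $Z$ be the positive definite solutions of the Stein equations
$$X-TXT^*=uu^*,\qquad Z-T^*ZT=X^{-1},\tag{3.2}$$
and put $S=X^{-1/2}TX^{1/2}$. For $x\in\mathbb C^m$ define the $m\times m$ matrix
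$$H(x)=h(S),\qquad\text{where }h(T)u=x.$$
It does not depend on the choice of $h$, and it is linear in $x$. The next lemma collects standard facts about this construction.

**Lemma 3.2.** *Let $h\in H^\infty$ and $x=h(T)u$.*

(a) *$\|H(x)\|=\operatorname{dist}(h,\Theta H^\infty)$ and $\|H(x)\|_F=\|Z^{1/2}x\|$.*

(b) *Let $t_i=\frac1{2\pi \mathrm i}\oint_{|\zeta|=r}\zeta^ih(\zeta)\Theta(\zeta)^{-1}d\zeta$, where $\rho<r<1$. The Hankel matrix $(t_{i+j})_{i,j\ge0}$ has the same nonzero singular values as $H(x)$.*

(c) *For each $m\times m$ matrix $Y$ with $\|Y\|_F=1$, there is an absolutely continuous probability measure $\mu_Y$ on the unit circle, independent of $h$, such that $\|h(S)Y\|_F\le\|h\|_{L^2(\mu_Y)}$.*

*Proof.* Define $J:H^2\to\mathbb C^m$ by $Jf=X^{-1/2}f(T)u$. Since $X=\sum_{i\ge0}T^iuu^*T^{*i}$, we have $JJ^*=I$. Moreover, $\operatorname{Ker}J=\Theta H^2$ and $J(hf)=h(S)Jf$. Thus $h(S)$ is unitarily equivalent to the compression of multiplication by $h$ to $H^2\ominus\Theta H^2$. Sarason's theorem [19] states that the norm of this compression is $\operatorname{dist}(h,\Theta H^\infty)$. Next,
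$$\|h(S)\|_F^2=\operatorname{tr}\big(X^{-1}h(T)Xh(T)^*\big)=\sum_{i\ge0}x^*T^{*i}X^{-1}T^ix=x^*Zx,$$
which completes (a).

The matrix in (b) represents $f\mapsto P_-(\bar\Theta hf)$, where $P_-$ projects onto $L^2\ominus H^2$. The norm of $P_-(\bar\Theta hf)$ is the distance from $hf$ to $\Theta H^2$, which equals $\|h(S)Jf\|$. This proves (b).

For (c), put $f_i=J^*Ye_i$ and let $\mu_Y$ have density $\sum_i|f_i|^2$ with respect to normalized arc length. Then $\|h(S)Ye_i\|=\|J(hf_i)\|\le\|hf_i\|_{H^2}$. Square and sum over $i$. ∎

**Lemma 3.3.** *If $\Xi$ is a Blaschke product of degree $m'$ with zeros in $|\zeta|\le\rho$, then*
$$\operatorname{dist}(\zeta^k,\Xi H^\infty)\le3^{m'}\rho^{(k+1-m')/2}.$$

*Proof.* By Nehari's theorem [17], the distance is the norm of the Hankel matrix with entries $\frac1{2\pi\mathrm i}\oint\zeta^{i+j+k}\,\Xi^{-1}d\zeta$. Integrate over $|\zeta|=r=\sqrt\rho$. The matrix then factors as $D\Gamma D$, where $D=\operatorname{diag}(r^i)$ and $\Gamma$ is a Hankel matrix whose symbol is bounded by $r^{k+1}/\min_{|\zeta|=r}|\Xi|$. On this circle each Blaschke factor has modulus at least
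$$\frac{r-\rho}{1-r\rho}=\frac r{1+r+r^2}\ge\frac r3.\qquad∎$$

To pass between polynomials and $H^\infty$, associate with $\phi\in\mathcal P_{\ell-1}$ the function
$$\phi^\sharp(\zeta)=\zeta^{\ell-1}\phi\big(G^{-1}(1/\zeta)\big).$$
The maximum principle gives $\|\phi^\sharp\|_\infty\le\|\phi\|_\Omega$, and $\phi^\sharp(T)=T^{\ell-1}\phi(L)$.

In the other direction we use the Faber polynomials $F_i$, the polynomial parts of $G^i$ at infinity. Write $\mathfrak F(\sum c_iw^i)=\sum c_iF_i$. For $\ell\ge2$ let
$$\beta_\ell=\sup\|\mathfrak Ff\|_\Omega,\qquad\gamma_\ell=\sup\|(\mathfrak Ff)(B)\|,$$
where $f$ ranges over the elements of $\operatorname{span}\{w^i:\lfloor\ell/2\rfloor\le i<\ell\}$ with $|f|\le1$ on the unit circle. We need the following facts.

- We always have $\gamma_\ell\le\kappa(\Omega)\beta_\ell$. Also $\beta_\ell\le e^{o(\ell)}$, because $\|F_i\|_\Omega^{1/i}\to1$; see [10].
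- If $\partial\Omega$ is an analytic Jordan curve, then $F_i-G^i$ tends to zero geometrically on $\partial\Omega$ [10]. Hence $\beta_\ell\to1$.
- If $\Omega$ is convex and contains the numerical range $W(B)$, then $\|(\mathfrak Ff)(B)+f(0)I\|\le2\max_{|w|=1}|f|$ for every polynomial $f$ [4, Thm. 2.1]; see also [3]. Hence $\gamma_\ell\le2$ and $\|F_i(B)\|\le2$. The scalar case gives $\beta_\ell\le2$.

Put $d=\lceil\ell/2\rceil$. For $0\le k<d$ let
$$\Lambda=\frac{d+k}{d-k},\qquad\vartheta=(1+\beta_\ell\Lambda)\,3^{m'}\rho^{(k+2-m')/2}.$$
Define $\omega(\ell,m')$ to be the least value of $\Lambda/(1-\vartheta)$ over those $k$ with $\vartheta<1$, and $\infty$ if there are none. Choose $k\to\infty$ with $k=o(\ell)$ and $\log(1+\beta_\ell)=o(k)$. This shows that, for fixed $m'$,
$$\omega(\ell,m')\to1\qquad(\ell\to\infty).\tag{3.3}$$
If $\beta_\ell\le2$, then
$$\omega(\ell,m')\le4\qquad\text{whenever}\qquad\ell\ge6m'+\frac{14(m'+2)}{\log(1/\rho)}.\tag{3.4}$$
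Indeed, $k=\lfloor d/3\rfloor$ gives $\Lambda\le2$ and $\vartheta\le5\cdot3^{m'}e^{-7(m'+2)/6}<1/2$.

**Lemma 3.4.** *Let $\Xi$ be as in Lemma 3.3, and suppose $\omega(\ell,m')<\infty$. For every $h\in H^\infty$ there is a polynomial $\phi\in\mathcal P_{\ell-1}$, independent of $B$, such that*
$$\phi^\sharp-h\in\Xi H^\infty,\qquad\|\phi(B)\|\le\omega(\ell,m')\,\gamma_\ell\operatorname{dist}(h,\Xi H^\infty).$$

*Proof.* Fix the optimal $k$, and let $h_0$ have least norm in the coset $h+\Xi H^\infty$. Let $g$ be the de la Vallée Poussin mean of $h_0$, obtained by multiplying the $i$th Taylor coefficient by
$$\frac{(d-i)_+-(k-i)_+}{d-k}.$$
Then $\deg g<d$, and $h_0-g$ vanishes to order $k+1$ at zero. Fejér means are contractive, so $\|g\|_\infty\le\Lambda\|h_0\|_\infty$.

Put $f(w)=w^{\ell-1}g(1/w)$ and $\phi_0=\mathfrak Ff$. The polynomial $f$ lies in the span used to define $\beta_\ell$ and $\gamma_\ell$. Therefore
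$$\|\phi_0\|_\Omega\le\beta_\ell\Lambda\|h_0\|_\infty,\qquad\|\phi_0(B)\|\le\gamma_\ell\Lambda\|h_0\|_\infty.$$
Since $\phi_0-f\circ G$ vanishes at infinity, $\phi_0^\sharp-g=O(\zeta^\ell)$. Thus $h_0-\phi_0^\sharp$ is $\zeta^{k+1}$ times a function of norm at most $(1+\beta_\ell\Lambda)\|h_0\|_\infty$. By Lemma 3.3, its coset modulo $\Xi H^\infty$ contains a function $h_1$ with $\|h_1\|_\infty\le\vartheta\|h_0\|_\infty$.

Repeat the construction with $h_1$, and so on. The series $\phi=\sum_i\phi_i$ converges geometrically in $\mathcal P_{\ell-1}$. Its sum satisfies $\phi^\sharp-h\in\Xi H^\infty$ and $\|\phi(B)\|\le\gamma_\ell\Lambda\|h_0\|_\infty/(1-\vartheta)$. ∎

### 3.3. Closed-form bounds and their sharpness

The convergence of $\mathcal K_\ell(A,v)$ is governed by
$$s_\ell=\max_{\|x\|=1}\|H(T^{\ell-1}x)\|,\qquad\sigma_{j,\ell}=\sigma_j\big(Z^{1/2}T^{\ell-1}\big).$$
These numbers depend only on $L$, $u$, $\Omega$, and $\ell$. By Lemma 3.2(a), $s_\ell\le\sigma_{1,\ell}\le\sqrt m\,s_\ell$.

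**Theorem 3.5.** *Let $\ell\ge\max\{m,2\}$ and $\omega=\omega(\ell,m)<\infty$. The angles between $\mathcal U_g$ and $\mathcal K_\ell(A,v)$ satisfy*
$$\sin\theta_1\le\omega\gamma_\ell\|b\|\,s_\ell,\qquad\sin\theta_j\le\omega\gamma_\ell\|b\|\,\sigma_{j,\ell}\quad(1\le j\le m).\tag{3.5}$$

*Proof.* Given $x$, choose $h$ with $h(T)u=T^{\ell-1}x$, and apply Lemma 3.4 with $\Xi=\Theta$. The resulting $\phi$ satisfies
$$T^{\ell-1}\phi(L)u=\phi^\sharp(T)u=T^{\ell-1}x,$$
so $\phi(L)u=x$. By Lemma 3.2(a),
$$\varepsilon(x)\le\omega\gamma_\ell\|b\|\,\|H(T^{\ell-1}x)\|\le\omega\gamma_\ell\|b\|\,\|Z^{1/2}T^{\ell-1}x\|.$$
Now apply Lemma 2.1. ∎

Unlike (3.1), the bound (3.5) sees $b$ only through its norm. It can therefore exceed (1.1) for particular starting vectors. The next theorem shows how little room there is for improvement in terms of the data it does use.

**Theorem 3.6.** *Fix $L$, $u$, $\Omega$, $\tau>0$, $\kappa\ge1$, and $\ell\ge m$. Put $\eta=\|S^{\ell-1}\|$. Among the model problems with $\|b\|=\tau$ and $\kappa(\Omega)\le\kappa$, there is one with*
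$$\tan\theta_1\ge\frac{\kappa\tau s_\ell}{\sqrt{1+\kappa^2\eta^2}},$$
*and there is one with*
$$\tan\theta_j\ge\frac{\kappa\tau\,\sigma_{j,\ell}}{\sqrt{m(1+\kappa^2\eta^2)}}\qquad\text{for all }j\text{ simultaneously}.$$

*Proof.* Let $\|Y\|_F=1$. The map $\zeta\mapsto G^{-1}(1/\zeta)$ has radial limits in $\partial\Omega$ almost everywhere. Let $\mu$ be the image of $\mu_Y$ under these limits. Then $\|\phi^\sharp\|_{L^2(\mu_Y)}=\|\phi\|_{L^2(\mu)}$ for $\phi\in\mathcal P_{\ell-1}$. Take the model problem that Lemma 2.2 associates with $\mu$.

Suppose $\phi(L)u=x$, and let $c=\int\phi\,d\mu$. Then
$$H(T^{\ell-1}x)=\phi^\sharp(S)=cS^{\ell-1}+(\phi-c)^\sharp(S).$$
Lemma 3.2(c) and Cauchy–Schwarz give
$$\|H(T^{\ell-1}x)Y\|_F\le\eta|c|+\|\phi-c\|_{L^2(\mu)}\le\frac{\sqrt{1+\kappa^2\eta^2}}{\kappa\tau}\,\|\phi(B)b\|.$$
This is a lower bound for $\varepsilon(x)$, and Lemma 2.1 applies with equality.

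For the first claim, let $x$ attain $s_\ell$ and take $Y=ww^*$, with $w$ a leading unit right singular vector of $H(T^{\ell-1}x)$. For the second, take $Y=I/\sqrt m$. ∎

Both $\eta$ and $\sigma_{1,\ell}$ tend to zero as $\ell\to\infty$. Yamamoto's theorem [21] states that $\sigma_j(T^\ell)^{1/\ell}\to\rho_j$. Combining these facts with (3.3) and the properties of $\beta_\ell$ gives the following.

**Corollary 3.7.** *Fix $L$, $u$, $\Omega$, $\tau>0$, and $\kappa\ge1$. Let $D_{j,\ell}$ be the supremum of $\sin\theta_j$ over all problems, of any order, with good part $(L,u)$, $\|b\|=\tau$, and $\kappa(\Omega)\le\kappa$. Then $D_{j,\ell}^{1/\ell}\to\rho_j$. If $\partial\Omega$ is an analytic Jordan curve, then*
$$D_{1,\ell}=(1+o(1))\,\kappa\tau s_\ell,\qquad\frac{1-o(1)}{\sqrt m}\le\frac{D_{j,\ell}}{\kappa\tau\sigma_{j,\ell}}\le1+o(1).$$

Thus each angle has its own rate. For a convex set $\Omega\supseteq W(B)$, the factor $\omega\gamma_\ell$ in (3.5) is at most $8$ beyond the threshold (3.4), and at most $2+o(1)$ in the limit.

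The constant $2$ cannot be lowered. Take $\Omega=[-1,1]$, $m=1$, and $\lambda_1>1$. Theorem 3.1 supplies a Hermitian problem with $\tan\theta_1=\tau/(|u|\,C_{\ell-1}(\lambda_1))$, where $C_{\ell-1}$ is the Chebyshev polynomial. This is asymptotic to $2\tau s_\ell$.

### 3.4. The size of $s_\ell$

Since $x\mapsto\|H(x)\|$ is a norm, $s_\ell$ has the order of $\|T^{\ell-1}\|$. This order is $\ell^{a-1}\rho^\ell$, where $a$ is the largest multiplicity among the $\zeta_j$ of modulus $\rho$. We call $\lambda_1$ *dominant* if $\rho_j<\rho$ whenever $\lambda_j\ne\lambda_1$. Put
$$\Delta_j=\prod_{i:\,\zeta_i\ne\zeta_j}\left|\frac{\zeta_j-\zeta_i}{1-\bar\zeta_i\zeta_j}\right|.$$

**Proposition 3.8.** (a) *Let $\lambda_1$ be dominant, with multiplicity $a$, and let $y$ be a corresponding unit left eigenvector of $L$. Then*
$$s_\ell=(1+o(1))\binom{\ell-1}{a-1}\frac{\rho^{\ell-a}(1-\rho^2)^{a-1}}{\Delta_1|y^*u|}.\tag{3.6}$$

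(b) *Let the $\lambda_j$ be simple eigenvalues of $A$, with unit left eigenvectors $y_j$. For the orthogonal splitting and every $\ell$,*
$$s_\ell\le\sum_{j=1}^m\frac{\rho_j^{\ell-1}}{\Delta_j|y_j^*v|}.$$

*Proof.* Let $\Theta_j$ be $\Theta$ with its $j$th factor removed.

(a) The vector $x_*=\Theta_1(T)u$ is an eigenvector of $T$ for $\zeta_1$, and $\|H(x_*)\|=\operatorname{dist}(\Theta_1,\Theta H^\infty)=1$. Let $P$ be the spectral projector of $T$ for $\zeta_1$, and put $M=(T-\zeta_1)^{a-1}P$. The Jordan form gives
$$T^{\ell-1}=\binom{\ell-1}{a-1}\zeta_1^{\ell-a}M+o(\ell^{a-1}\rho^\ell).$$
The matrix $M$ has rank one, and $Mx=(y^*x/y^*u)Mu$. Comparing the leading Taylor coefficients of $\Theta_1$ and $(\zeta-\zeta_1)^{a-1}$ at $\zeta_1$ shows that $Mu$ is a multiple of $x_*$, with a coefficient of modulus $(1-\rho^2)^{a-1}/\Delta_1$. Hence, uniformly over unit vectors $x$,
$$T^{\ell-1}x=c_\ell\,(y^*x)\,x_*+o(|c_\ell|),\tag{3.7}$$
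where $|c_\ell|$ is the expression following $1+o(1)$ in (3.6). Apply $\|H(\cdot)\|$ and maximize over $x$.

(b) Since $y_j\perp\mathcal U_b$, we have $y_j^*u=y_j^*v$, and $y_j^*L=\lambda_jy_j^*$ on $\operatorname{Ran}Q_g$. If $h(T)u=T^{\ell-1}x$ and $\|x\|=1$, it follows that $|h(\zeta_j)|\le\rho_j^{\ell-1}/|y_j^*v|$. The interpolant $\sum_jh(\zeta_j)\Theta_j/\Theta_j(\zeta_j)$ gives the result. ∎

Part (a) and Corollary 3.7 prove (1.3).

Part (b) removes a proviso from [2], where the sensitivity of the good eigenvalues is found to matter little provided that $\mathcal U_g$ is well conditioned. Suppose the good eigenvalues are simple, and a convex set $\Omega$ excludes them and contains the numerical range of the compression of $A$ to $\mathcal U_g^\perp$. Since $\|b\|\le\|v\|$ for the orthogonal splitting,
$$\delta(\mathcal U_g,\mathcal K_\ell(A,v))\le2\,\omega(\ell,m)\sum_{j=1}^m\frac{\rho_j^{\ell-1}}{\Delta_j\cos\angle(y_j,v)}.$$
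Neither $\|P_g\|$ nor any eigenvalue condition number appears.

### 3.5. Bounds for restarted Krylov subspaces

The polynomials used for Theorem 3.5 need not have a common factor, whereas a restart forces one. We now construct a single filter $\Phi\in\mathcal P_{\ell-m}$ and retain only $\mathcal K_m(A,\Phi(A)v)$. This subspace lies in $\mathcal K_\ell(A,v)$, so the lower bounds of Theorem 3.6 apply to it as well.

**Theorem 3.9.** *There are filters $\Phi\in\mathcal P_{\ell-m}$, depending only on $\Omega$, $\alpha$, and $\ell$, for which the angles between $\mathcal U_g$ and $\mathcal K_m(A,\Phi(A)v)$ have the following properties.*

(a) *If $\gamma_*=\sup_{i\ge0}\|F_i(B)\|$ and $\omega(\ell+1,2m)$ are finite, then one filter gives, for all $j$,*
$$\sin\theta_j\le2\sqrt m\,\gamma_*\gamma_{\ell+1}\,\omega(\ell+1,2m)\,\|b\|\,\sigma_{j,\ell}.$$

(b) *If $\lambda_1$ is dominant and $\kappa(\Omega)\le\kappa<\infty$, then another filter gives*
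$$\sin\theta_1\le(1+o(1))\,\gamma_\ell\|b\|\,s_\ell,$$
*where the $o(1)$ term depends only on $L$, $u$, $\Omega$, and $\kappa$.*

*Proof.* Regard functions of $\zeta$ as functions of $z$ through $\zeta=1/G(z)$. Write $f\equiv g\pmod\alpha$ when $(f-g)/\alpha$ is analytic near the $\lambda_j$, and similarly for $\alpha^2$. We use Lemma 2.1 with $\mathcal S=\Phi\mathcal P_{m-1}$.

(a) Apply Lemma 3.4 with $\ell+1$ in place of $\ell$, $\Xi=\Theta^2$, and $h=\Theta$. We obtain $\chi\in\mathcal P_\ell$ with
$$\chi\equiv G^\ell\Theta\pmod{\alpha^2},\qquad\|\chi(B)\|\le\omega(\ell+1,2m)\gamma_{\ell+1}.$$
Thus $\Phi=\chi/\alpha$ belongs to $\mathcal P_{\ell-m}$.

Given $x$, choose $h$ with $h(T)u=T^{\ell-1}x$, and put $f=\zeta h/\Theta$. This function is meromorphic outside $\Omega$ and vanishes at infinity. The sum of its principal parts is $\psi/\alpha$ for some $\psi\in\mathcal P_{m-1}$. Then
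$$\Phi\psi=\chi\,\frac\psi\alpha\equiv\chi f\equiv G^\ell\Theta f=G^{\ell-1}h\pmod\alpha,$$
so $(\Phi\psi)(L)u=x$.

It remains to bound $(\psi/\alpha)(B)$. We use the way the Faber transform acts on rational functions; compare [8]. On the curve $|G|=1/r$, with $\rho<r<1$, we have $f=\sum_{i\in\mathbb Z}t_iG^i$, where $t_i$ is given by the formula in Lemma 3.2(b). At points inside this curve, the Cauchy integral of $f$ is $\psi/\alpha$. The Cauchy integral of $G^i$ is $F_i$ for $i\ge0$ and zero for $i<0$. Hence $\psi/\alpha=\sum_{i\ge0}t_iF_i$ near $\Omega$.

The numbers $t_i$, $i\ge0$, fill the diagonal and first superdiagonal of the Hankel matrix. So $\sum_{i\ge0}|t_i|$ is at most twice its trace norm, an estimate known in systems theory [6]. That matrix has rank at most $m$, and Lemma 3.2 gives
$$\|(\psi/\alpha)(B)\|\le\gamma_*\sum_{i\ge0}|t_i|\le2\sqrt m\,\gamma_*\|Z^{1/2}T^{\ell-1}x\|.$$
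Since $(\Phi\psi)(B)=\chi(B)(\psi/\alpha)(B)$, part (a) follows.

(b) Put $\psi_*=\alpha/(z-\lambda_1)$. For large $\ell$, Lemma 3.4 with $\Xi=\Theta^2$ and $h=\Theta_1$ gives $\chi\in\mathcal P_{\ell-1}$ with
$$\chi\equiv G^{\ell-1}\Theta_1\pmod{\alpha^2},\qquad\|\chi(B)\|\le\omega(\ell,2m)\gamma_\ell.$$
Then $\Phi=\chi/\psi_*$ belongs to $\mathcal P_{\ell-m}$. The function $g=\Theta_1/\psi_*$ is analytic and nonzero at the $\lambda_j$, and it does not depend on $\ell$. Moreover,
$$\Phi(L)=T^{1-\ell}g(L),\qquad g(L)\psi_*(L)u=x_*.$$

For a unit vector $x$, the polynomial $\psi\in\mathcal P_{m-1}$ with $(\Phi\psi)(L)u=x$ solves $g(L)\psi(L)u=T^{\ell-1}x$. By (3.7),
$$\psi=c_\ell(y^*x)\psi_*+o(s_\ell)\qquad\text{in }\mathcal P_{m-1},$$
uniformly in $x$. Since $\psi_*$ has no zeros on $\Omega$,
$$\|(\psi/\psi_*)(B)\|\le|c_\ell|+\kappa\,o(s_\ell)=(1+o(1))s_\ell.$$
Now use $(\Phi\psi)(B)=\chi(B)(\psi/\psi_*)(B)$ and (3.3). ∎

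For a convex set $\Omega\supseteq W(B)$, the constant in part (a) is at most $8\sqrt m\,\omega(\ell+1,2m)$. When $\partial\Omega$ is an analytic Jordan curve, part (b) matches Corollary 3.7. With a dominant eigenvalue, restarting to the smallest possible dimension therefore leaves the worst-case gap asymptotically unchanged.

## 4. Examples

We compare the bounds on a cluster, revisit a defective example from [2], and show that restarts can carry a cost when no eigenvalue is dominant. In each case $\Omega$ is a disk, $\kappa(\Omega)=1$, and $\gamma_\ell\le1$.

### 4.1. A cluster of good eigenvalues

Let $\Omega$ be the unit disk, $L=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ with $1<\lambda_1<\dots<\lambda_m$, and $u=(1,\dots,1)^T$. Let $B$ be a cyclic shift of order at least $m$, with $b=e_1$, so that $A=L\oplus B$ is normal. By (3.6), the first bound in (3.5) is at most
$$(1+o(1))\frac{\lambda_1^{1-\ell}}{\Delta_1},\qquad\Delta_1=\prod_{i>1}\frac{\lambda_i-\lambda_1}{\lambda_1\lambda_i-1}.$$

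Here $\|\psi(B)b\|\ge|\psi(0)|$ for $\psi\in\mathcal P_{m-1}$. The Lagrange polynomial for $\lambda_1$ then shows that $C_1\ge\prod_{i>1}\lambda_i/(\lambda_i-\lambda_1)$.

The minimum in (1.2) is at least $\lambda_1^{m-\ell}$, by the maximum principle. Every $q=1-\alpha p$ in (1.1) satisfies $q(L)u=u$, so the minimum there is at least
$$\|H(T^{\ell-m}u)\|=(1+o(1))\lambda_1^{m-\ell}/\Delta_1.$$
For the same $\Omega$, the right sides of (1.2) and (1.1) thus exceed ours asymptotically by factors of at least
$$\prod_{i>1}\frac{\lambda_1\lambda_i}{\lambda_1\lambda_i-1}\qquad\text{and}\qquad\prod_{i>1}\frac{\lambda_1\lambda_i}{\lambda_i-\lambda_1},$$
respectively. If $\lambda_m\le1.1$, these factors are at least $5^{m-1}$ and $10^{m-1}$. The second is unbounded as the cluster shrinks.

### 4.2. A defective eigenvalue

In [2, sect. 4.3], $A$ is the direct sum of two Jordan blocks and $v=(1,\dots,1)^T$. The good block has order $6$, eigenvalue $0$, and superdiagonal entry $\xi\neq0$. The bad block has order $100$, eigenvalue $-5/2$, and superdiagonal entry $1$.

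Take $\Omega=\{|z+5/2|\le1\}$, so that $\kappa(\Omega)=1$ by von Neumann's inequality. Then $\rho=2/5$, $a=6$, $|y^*u|=1$, and $\|b\|=10$. The first bound in (3.5) is at most
$$(1+o(1))\,10\binom{\ell-1}{5}\Big(\frac25\Big)^{\ell-6}\Big(\frac{21}{25}\Big)^5.$$
The leading term does not depend on $\xi$. This agrees with the observation in [2] that (1.1) changes little when $\xi$ rises from $1$ to $100$.

### 4.3. The cost of restarting without a dominant eigenvalue

Let $\Omega$ be the unit disk, $0<\rho<1$, $u=e_1$, and
$$L=\frac1\rho\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\text{so that}\qquad S=\begin{pmatrix}0&\rho^2\\1&0\end{pmatrix},\qquad H(x)=x_1I+\frac{x_2}\rho S.$$
The matrix $T/\rho$ interchanges $e_1$ and $e_2$, and $s_\ell\le\sigma_{1,\ell}=\rho^{\ell-1}(\rho^2+\rho^{-2})^{1/2}$.

Let $\Phi\in\mathcal P_{\ell-2}$ be any filter. If $\Phi(L)$ is singular, the restarted gap is $1$ in every model problem. Otherwise, let $\phi_1,\phi_2\in\Phi\mathcal P_1$ satisfy $\phi_i(L)u=e_i$. Lemma 3.2(c) with $Y=e_1e_1^*$ gives
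$$\int\big(|\phi_1^\sharp|^2+|\phi_2^\sharp|^2\big)\,d\mu_Y\ge\rho^{2(\ell-1)}(1+\rho^{-2}).$$
So $|\phi_1(z_0)|^2+|\phi_2(z_0)|^2$ is at least this large at some point $z_0$ of the unit circle. For the scalar bad part $B=z_0$, $b=\tau$, Lemma 2.1 shows that the restarted subspace has
$$\tan\theta_1\ge\tau\rho^{\ell-1}(1+\rho^{-2})^{1/2}\ge\Big(\frac{1+\rho^2}{1+\rho^4}\Big)^{1/2}\tau s_\ell.$$
The factor on the right exceeds $1$ and is independent of $\ell$. Hence no choice of filters attains the constant of the full iteration, and Theorem 3.9(b) fails without dominance.

## Conclusions

The two bounds of [1, 2] are dominated by a single bound, valid from dimension $m$ and attained as a tangent. When $\Omega$ is a continuum with connected complement, the convergence of every canonical angle is described by the $m\times m$ matrix $Z^{1/2}T^{\ell-1}$. For analytic boundaries the worst-case gap is known asymptotically, constant included, and a restart to dimension $m$ preserves that constant when one eigenvalue is dominant.

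Some limitations remain. The closed forms do not cover disconnected sets $\Omega$, and for the smaller angles a factor $\sqrt m$ separates our upper and lower bounds. The filters of Theorem 3.9 use the good eigenvalues. They establish what polynomial restarting can achieve, but they do not describe exact shifts, which can fail [9].
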